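# A Tractability Dichotomy for a Family of Category-theoretical Sublogics of the Description Logic $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The category-theoretical semantics of $\mathcal{ALC}$ is a list of rules on arrows, and sublogics arise when rules are deleted or weakened. We study subsumption with general TBoxes in such sublogics, allowing every concept as an object. We start from a polynomial-time core, given by the ortholattice rules and monotone existential restrictions. To it we add any set of rules from three families: the extremal properties of negation, weak forms of distributivity, and the tableau rules for roles. Every non-empty choice makes subsumption NP-hard, coNP-hard or undecidable. The core is therefore the only tractable member of this family, unless P = NP. The main ingredient is a theorem on lattices. Take any classically valid lattice inequality $s_1\wedge\dots\wedge s_l\le t_1\vee\dots\vee t_k$ which becomes invalid when either side is cut down to one of its terms. Then every nontrivial class of bounded lattices satisfying it has a coNP-hard word problem.

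## 1 Introduction

Tractable Description Logics (DLs) [1] are usually obtained by forbidding constructors. The logic $\mathcal{EL}_\bot$ is tractable with general TBoxes, but adding disjunction or negation makes it EXPTIME-hard [2]. Le Duc [3] suggested another route. He rewrote the semantics of $\mathcal{ALC}$ as separate constraints on the arrows of a category, so that one can keep all constructors and remove or weaken constraints instead.

Brieulle, Le Duc and Vaillant [4] removed the interaction between $\exists$ and $\forall$, and gave a polynomial-space algorithm. Le Duc and Brieulle [5] conjectured that this interaction and distributivity are responsible for intractability. They designed a tractable logic $\mathcal{EL}^{\rightarrow}$ by weakening the first and removing the second. This leaves the question of how much of either property can be kept.

**Example 1.** Consider the axioms
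$$\mathsf{Patient}\sqsubseteq\mathsf{Adult}\sqcup\mathsf{Minor},\qquad \mathsf{Patient}\sqcap\mathsf{Adult}\sqsubseteq\mathsf{Insured},\qquad \mathsf{Patient}\sqcap\mathsf{Minor}\sqsubseteq\mathsf{Insured}.$$
Distributivity gives $\mathsf{Patient}\to\mathsf{Insured}$. Two of its weakenings are modularity and 2-distributivity:
$$(X\sqcup Z)\sqcap(Y\sqcup Z)\to Z\sqcup(X\sqcap(Y\sqcup Z)),$$
$$X\sqcap(Y_1\sqcup Y_2\sqcup Y_3)\to\bigsqcup_{i<j}\,(X\sqcap(Y_i\sqcup Y_j)).$$
Even together they do not give this inference. Both hold for the subspaces of a plane, where we can take three distinct lines for $\mathsf{Patient}$, $\mathsf{Adult}$ and $\mathsf{Minor}$, and the zero subspace for $\mathsf{Insured}$. One might hope that laws too weak for a single case distinction are cheap. We show that they are not.

Our *core* sublogic has neither distributivity nor any interaction between restrictions. It is tractable and complete for $\mathcal{EL}_\bot$. For subsumption with general TBoxes, with rules applicable to all concepts, we prove the following.

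1. Adding any *distribution arrow* gives coNP-hardness. This is a valid schema $C_1\sqcap\dots\sqcap C_l\to D_1\sqcup\dots\sqcup D_k$, free of roles and negation, in which no single $C_i$ and no single $D_j$ suffices. The result also covers the extremal properties of negation in [3], and every valid $\sqcap,\sqcup$-schema with at most three alternating layers which the core does not already derive.
2. Adding only *clash rules*, such as $D\sqcap C\to\bot\Longrightarrow\exists R.D\sqcap\forall R.C\to\bot$, gives NP-hardness.
3. Adding only tableau rules for roles, not all of them clash rules, gives undecidability. This applies to the core with the single arrow $\exists R.D\sqcap\forall R.C\to\exists R.(D\sqcap C)$.

The rule in item 2 is the weakening adopted in [5]. The properties there are stated for the objects that a given category contains, whereas we allow all concepts. Our result shows that a tractable logic with this rule must restrict its objects or give up part of the core, unless P = NP.

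Item 1 is the main result. The word problem for the class of all lattices is polynomial [6,7]. It is coNP-hard for nontrivial distributive or finite lattices [7], and undecidable for the class of all modular lattices [8,9]. These lower bounds use the structure of the class concerned. We assume only one law, which may be far weaker than modularity or $n$-distributivity. A distribution arrow is a classical failure of Whitman's condition [10], and our normal form for it is modelled on Day's doubling construction [11].

The tractability of the core is essentially known from the work of Guilloud and Kunčak on orthologic [12]. Van der Berg et al. [13] give a polynomial algorithm for another non-distributive DL, with unravelled acyclic TBoxes. Our undecidability proof uses von Neumann's multiplication by perspectivities, as do [8,9]. Related proofs without modularity are due to Chvalovský [14] for the full non-associative Lambek calculus and to Higuchi [15] for orthomodular lattices. The latter also combines a left and a right action of a group.

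Section 2 recalls $\mathcal{ALC}$. Section 3 defines the sublogics and treats the core. Section 4 proves item 1. Section 5 proves items 2 and 3, and ends with the classification.

## 2 Syntax and set-theoretical semantics of $\mathcal{ALC}$

**Definition 1 (Concepts and interpretations).** *Concepts* are built from concept names, $\top$ and $\bot$ by $C\sqcap D$, $C\sqcup D$, $\neg C$ and $\exists R.C$, where $R$ is a role name. We write $\forall R.C$ for $\neg\exists R.\neg C$. The $\mathcal{EL}_\bot$-concepts are those without $\sqcup$ and $\neg$. An *ontology*, or general TBox, is a finite set $\mathcal O$ of inclusions $C\sqsubseteq D$.

An interpretation $\mathcal I$ assigns subsets of a non-empty domain to concept names, and binary relations to role names. The Boolean constructors are read as set operations, and $(\exists R.C)^{\mathcal I}$ is the set of elements with an $R^{\mathcal I}$-successor in $C^{\mathcal I}$. We write $\mathcal O\models C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ whenever $\mathcal I$ satisfies all inclusions of $\mathcal O$. An inclusion is *valid* if this holds for $\mathcal O=\emptyset$.

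## 3 Category-theoretical sublogics of $\mathcal{ALC}$

As in [3], only the existence of arrows matters, so our categories are preorders. The arrows for restrictions are derived in [3] from a second category of roles. We take them as primitive. As in [4], an axiom $C\sqsubseteq D$ is read as an arrow $C\to D$.

**Definition 2 (Core rules).** The *core rules* are the following, for all concepts $C,D,X$.
$$C\to C,\qquad \bot\to C,\qquad C\to\top,\qquad C\to X,\ X\to D\Longrightarrow C\to D\tag{1}$$
$$C\to C\sqcup D,\qquad D\to C\sqcup D,\qquad C\to X,\ D\to X\Longrightarrow C\sqcup D\to X\tag{2}$$
$$C\sqcap D\to C,\qquad C\sqcap D\to D,\qquad X\to C,\ X\to D\Longrightarrow X\to C\sqcap D\tag{3}$$
$$C\sqcap\neg C\to\bot,\qquad\top\to C\sqcup\neg C,\qquad C\leftrightarrows\neg\neg C,\qquad C\to\neg D\Longrightarrow D\to\neg C\tag{4}$$
$$C\to\bot\Longrightarrow\exists R.C\to\bot,\qquad C\to D\Longrightarrow\exists R.C\to\exists R.D\tag{5}$$

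**Definition 3 (Optional rules).** There are three families of *optional rules*.

(a) The two *negation rules* are
$$C\sqcap X\to\bot\Longrightarrow X\to\neg C,\qquad\qquad\top\to C\sqcup X\Longrightarrow\neg C\to X.$$

(b) Let $C=C_1\sqcap\dots\sqcap C_l$ and $D=D_1\sqcup\dots\sqcup D_k$, where the $C_i$ and $D_j$ are built from concept names by $\sqcap$ and $\sqcup$. We call $C\to D$ a *distribution arrow* if $C\sqsubseteq D$ is valid, but no $C_i\sqsubseteq D$ and no $C\sqsubseteq D_j$ is valid. It is used as a schema: arbitrary concepts may be substituted for its names.

(c) For $n,m\ge0$, other than $(n,m)=(0,0)$ and $(0,1)$, the *role rule* $K_{n,m}$ is
$$\frac{D\sqcap C_1\sqcap\dots\sqcap C_n\to E_1\sqcup\dots\sqcup E_m}{\exists R.D\sqcap\forall R.C_1\sqcap\dots\sqcap\forall R.C_n\to\exists R.E_1\sqcup\dots\sqcup\exists R.E_m}$$
for all roles $R$, where an empty disjunction is $\bot$. The rules $K_{n,0}$ are the *clash rules*. The two excluded cases are already in (5).

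Distributivity, modularity, $n$-distributivity and their duals are distribution arrows. The rule $K_{1,1}$ is equivalent to the interaction $\exists R.D\sqcap\forall R.C\to\exists R.(D\sqcap C)$ of [3]. All these rules are sound for the set-theoretical semantics.

**Definition 4 (Sublogics).** Each set $\mathcal X$ of optional rules determines a sublogic $\mathcal{ALC}[\mathcal X]$. The *ontology category* of $\mathcal O$ has all concepts as objects. Its arrows are generated from the axioms of $\mathcal O$ by the core rules and the rules in $\mathcal X$. *Subsumption* is the problem of deciding, given $\mathcal O$, $C$ and $D$, whether $C\to D$ is an arrow. The *core* is $\mathcal{ALC}[\emptyset]$.

An *ortholattice* is a bounded lattice with an order-reversing involution $\neg$ such that $x\wedge\neg x=0$. An *$\mathcal X$-algebra* is an ortholattice with a monotone map $\Diamond_R$ for each role, interpreting $\exists R$, such that $\Diamond_R0=0$ and the rules of $\mathcal X$ hold when $\to$ is read as $\le$.

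**Lemma 1.** *The ontology category of $\mathcal O$ has an arrow $C\to D$ iff $C\le D$ holds under every valuation in an $\mathcal X$-algebra which satisfies $\mathcal O$.*

*Proof.* The rules are sound for $\mathcal X$-algebras. Conversely, every constructor respects $\leftrightarrows$ by (2)–(5). The concepts modulo $\leftrightarrows$ therefore form an $\mathcal X$-algebra, in which the natural valuation satisfies exactly the arrows. $\square$

Distributivity is independent of (1)–(3), as shown in [3]. It is not independent of the negation rules. This is a known fact about ortholattices; see for instance [16].

**Lemma 2.** *Together with the core rules, either negation rule implies distributivity.*

*Proof.* The two rules are equivalent by De Morgan's laws, so we use the first. Put $Y=(C\sqcap D)\sqcup(C\sqcap E)$ and $X=C\sqcap\neg Y$. Then $D\sqcap X\to Y\sqcap\neg Y\to\bot$, so $X\to\neg D$. Likewise $X\to\neg E$. Hence $X\to\neg(D\sqcup E)$, which gives $\neg Y\sqcap C\sqcap(D\sqcup E)\to\bot$. It follows that $C\sqcap(D\sqcup E)\to\neg\neg Y\to Y$. $\square$

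The next lemma shows that distribution arrows account for all lattice laws of small depth. Let $\Sigma_1$ and $\Pi_1$ consist of the non-empty disjunctions and conjunctions of concept names. Let $\Sigma_{i+1}$ consist of the non-empty disjunctions of $\Pi_i$-concepts, and define $\Pi_{i+1}$ dually.

**Lemma 3.** *Let $C\sqsubseteq D$ be valid, with $C,D\in\Sigma_3\cup\Pi_3$. Then the schema $C\to D$ is derivable in the core, or it implies a distribution arrow.*

*Proof.* Suppose it is not derivable. By splitting a disjunction on the left and a conjunction on the right, and keeping an underivable piece, we may assume $C=\sqcap_iC_i$ with $C_i\in\Sigma_2$ and $D=\sqcup_jD_j$ with $D_j\in\Pi_2$.

Let $P$ be a conjunction of names. By induction, the core derives $P\to F$ for every $\sqcap,\sqcup$-concept $F$ which is true when exactly the names of $P$ are true. So it derives every valid inclusion between $\sqcap,\sqcup$-concepts whose left side is in $\Sigma_2$. Dually, it derives those whose right side is in $\Pi_2$. If some $C_i\sqsubseteq D$ or $C\sqsubseteq D_j$ were valid, $C\to D$ would thus be derivable. $\square$

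**Theorem 1 (The core).** *Subsumption in the core is decidable in polynomial time. If $\mathcal O$, $C$ and $D$ use only $\mathcal{EL}_\bot$-concepts, then $C\to D$ is an arrow iff $\mathcal O\models C\sqsubseteq D$.*

*Proof.* Identify $\neg\neg E$ with $E$. Let $\mathsf{sub}$ consist of $\top$, $\bot$, the subconcepts of the input, and their negations. Let $\preceq$ be the least relation on $\mathsf{sub}$ which contains $\mathcal O$, is closed under the instances of (1), (2), (3) and (5) lying in $\mathsf{sub}$, and satisfies
$$E\preceq F\Longrightarrow\neg F\preceq\neg E,\qquad X\preceq E,\ X\preceq\neg E\Longrightarrow X\preceq\bot.$$
It is computable in polynomial time, and $E\preceq F$ implies $E\to F$.

The quotient of $\mathsf{sub}$ is an orthocomplemented poset, in which the conjunctions and disjunctions of $\mathsf{sub}$ are infima and suprema. Its completion by cuts is an ortholattice, and the embedding preserves and reflects order and preserves negation, infima and suprema [17]. Put
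$$\Diamond_Rx=\bigvee\{[\exists R.E]\mid\exists R.E\in\mathsf{sub},\ [E]\le x\}.$$
This map is monotone. By (5), we have $\Diamond_R0=0$, and $\Diamond_R[E]=[\exists R.E]$ whenever $\exists R.E\in\mathsf{sub}$. So each concept of $\mathsf{sub}$ evaluates to its own class. By Lemma 1, $C\to D$ implies $C\preceq D$.

For the second claim we use the usual canonical model [2]. Suppose $C\not\to D$. Take as domain the $\mathcal{EL}_\bot$-concepts $X$ with $X\not\to\bot$. Put $X\in A^{\mathcal I}$ iff $X\to A$, and $(X,Y)\in R^{\mathcal I}$ iff $X\to\exists R.Y$. By induction, using (3) and (5), $X\in E^{\mathcal I}$ iff $X\to E$ for every $\mathcal{EL}_\bot$-concept $E$. Hence $\mathcal I$ satisfies $\mathcal O$ and $C\in C^{\mathcal I}\setminus D^{\mathcal I}$. The converse is soundness. $\square$

## 4 Weakening distributivity

This section concerns bounded lattices only. The *word problem* of a class $\mathcal K$ has as input a finite set of inequalities between terms, and one further inequality. It asks whether every valuation in a member of $\mathcal K$ which satisfies the former also satisfies the latter. The class is *nontrivial* if $0\ne1$ in some member.

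The proof has three parts. We first reduce all distribution arrows to one sequence of laws. We then show that these laws derive exponentially many inequalities from polynomially many. Finally, we use those inequalities to store truth assignments.

**Definition 5 (Frames).** A *frame* is a finite family of pairs $(p_c,m_c)_{c\in I}$ of lattice elements with $p_c\le m_d$ whenever $c\ne d$. The indices are called *cells*. For $X\subseteq I$, put
$$p(X)=\bigvee_{c\in X}p_c,\qquad m(X)=\bigwedge_{c\in I\setminus X}m_c.$$
A lattice satisfies $(H_w)$ if every frame whose cells are divided into two sets $E,T$ of size $w$ satisfies
$$\bigwedge_{t\in T}p(E\cup\{t\})\ \le\ \bigvee_{e\in E}m(E\setminus\{e\}).$$

Observe that $X\subseteq Y$ implies $p(X)\le m(Y)$.

**Lemma 4.** *For every distribution arrow there is $w\ge2$ such that all bounded lattices satisfying the arrow satisfy $(H_w)$.*

*Proof.* Repeat conjuncts and disjuncts until there are $w\ge2$ of each. Index them as $(C_t)_{t\in T}$ and $(D_e)_{e\in E}$. For $e\in E$, choose a truth assignment $\alpha_e$ making every $C_t$ true and $D_e$ false. For $t\in T$, choose $\alpha_t$ making $C_t$ true and every $D_e$ false.

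For a $\sqcap,\sqcup$-concept $F$, let $X_F$ be the set of cells $c$ such that $\alpha_c$ makes $F$ true. Given a frame, interpret each name $A$ by $p(X_A)$. Induction on $F$ shows that its value lies between $p(X_F)$ and $m(X_F)$. Since $X_{C_t}\supseteq E\cup\{t\}$ and $X_{D_e}\subseteq E\setminus\{e\}$, the arrow gives $(H_w)$. $\square$

**Definition 6 (Exact sets).** Let $(p_c,m_c)_{c\in I}$ be a frame, and let $q\le m_c$ for all $c\in I$. A set $X\subseteq I$ is *exact over $q$* if
$$(q\vee p(I))\wedge m(X)\ \le\ q\vee p(X).$$

**Lemma 5 (Test sets).** *Fix $w\ge2$. From a finite set $I$ one can compute, in time polynomial in $|I|$, a family of subsets of $I$, called test sets, with the following property. For every frame on $I$ in a lattice satisfying $(H_w)$, and every $q$ as in Definition 6, if the test sets are exact over $q$, then all subsets of $I$ are exact over $q$.*

*Proof.* We first prove a claim. Let $J_1,\dots,J_w\subseteq I$ be pairwise disjoint. *If all the sets $X\cup J_j$ and $X\setminus J_j$ are exact, then $X$ is exact.*

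Put $u=q\vee p(I)$ and $J'_j=\bigcup_{h\ne j}J_h$. Consider the $2w$ pairs
$$e_j:\ \big(q\vee p(X\setminus J'_j),\ \ u\wedge m(I\setminus(X\cap J_j))\big),\qquad t_j:\ \big(p(J_j\setminus X),\ \ u\wedge m(X\cup J'_j)\big).$$
They form a frame, because the set in the first component of each pair is contained in the set in the second component of every other pair. The first components of the $e_j$ have join $q\vee p(X)$. The second components of the $t_j$ have meet $u\wedge m(X)$. Hence $(H_w)$ is the middle inequality in
$$u\wedge m(X)\ \le\ \bigwedge_j\big(q\vee p(X\cup J_j)\big)\ \le\ \bigvee_j\big(u\wedge m(X\setminus J_j)\big)\ \le\ q\vee p(X).$$
The outer inequalities follow from the exactness of $X\cup J_j$ and of $X\setminus J_j$. This proves the claim.

Now build a tree whose nodes are pairs $(F,W)$ of disjoint subsets of $I$, with root $(\emptyset,I)$.

- If $|W|<w$, the node is a leaf. All sets $F\cup Y$ with $Y\subseteq W$ are test sets.
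- Otherwise, partition $W$ into $J_1,\dots,J_w$, each of size at least $\lfloor|W|/w\rfloor\ge|W|/2w$. The children are the $2w$ pairs $(F,W\setminus J_j)$ and $(F\cup J_j,W\setminus J_j)$.

Along each edge, $|W|$ is multiplied by at most $1-1/2w$. The depth is therefore $O(w\log|I|)$, and the tree has polynomial size.

Suppose the test sets are exact. By the claim and induction from the leaves, at every node all sets $F\cup Y$ with $Y\subseteq W$ are exact. At the root this is the assertion. $\square$

We do not know which lattices $\mathcal K$ contains, so we cannot choose countermodels in advance. Instead we define approximations to a failure of $(H_w)$. The reduction will use the last approximations which occur in $\mathcal K$.

**Definition 7 (Configurations).** Let $E$ and $S$ be disjoint sets with $|E|=k$ and $|S|=r$. A *$(k,l,r)$-configuration* in a bounded lattice consists of pairs $(p_c,m_c)$ for $c\in E\cup S$, pairs $(q_i,n_i)$ for $0\le i\le l$, and an element $y$. Put
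$$x=n_0\wedge\dots\wedge n_l,\qquad I_0=E,\qquad I_i=E\cup S\quad(1\le i\le l).$$
The following conditions are required.

- **(C1)** All the pairs together form a frame, except that $q_0\le m_s$ is not required for $s\in S$.
- **(C2)** $x\le q_i\vee p(I_i)$ for every $i$.
- **(C3)** For every $i$, all subsets of $I_i$ are exact over $q_i$ in the frame $(p_c,m_c)_{c\in I_i}$.
- **(C4)** $x\wedge m_c\le y$ for every $c\in E\cup S$.
- **(C5)** $x\not\le y$.

A class $\mathcal K$ *realizes* $(k,l,r)$ if one of its members contains such a configuration.

The cells in $S$ will serve as memory. The exception in (C1) lets us use $x$ itself as $q_0$.

**Lemma 6.** *Let $\mathcal K$ be a nontrivial class of bounded lattices satisfying $(H_w)$.*

*(a) It realizes $(0,0,r)$ for all $r$.*

*(b) If it realizes $(r,l,0)$, then it realizes $(0,l+1,r)$.*

*(c) It does not realize $(w,w-1,0)$.*

*Proof.* (a) Take $p_c=m_c=y=0$ and $q_0=n_0=1$.

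(b) Let the old set $E$ be the new set $S$. Renumber the old pairs $(q_i,n_i)$ from $1$ to $l+1$, and add $(q_0,n_0)=(x,1)$. The element $x$ is unchanged. The conditions involving the new pair are immediate, and the others are inherited.

(c) When $S=\emptyset$, the pairs form a frame. Then (C2), $(H_w)$ and (C4) give
$$x\le\bigwedge_i(q_i\vee p(E))\le\bigvee_{e\in E}(m_e\wedge x)\le y,$$
contrary to (C5). $\square$

**Lemma 7.** *Suppose that $\mathcal K$ realizes $(k,l,r')$ for all $r'$, but does not realize $(k+1,l,r)$. Then the word problem of $\mathcal K$ is coNP-hard.*

*Proof.* Let $\varphi$ be a 3-CNF formula with variables $v_1,\dots,v_n$. Let $\mathsf{Lit}$ be the set of the $2n$ literals, and write $\bar\mu$ for the opposite of $\mu$.

**The inequalities.** Take cells $E$, $S$ and $s_1,\dots,s_n$, with $|E|=k$ and $|S|=r$. The generators are the literals, together with symbols $p_c,m_c,q_i,n_i,y$ for a $(k,l,r+n)$-configuration on the sets $E$ and $S\cup\{s_1,\dots,s_n\}$. Let $x$ be the term $\bigwedge_in_i$. For a literal $\mu$ with variable $v_j$, put
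$$p_\mu=p_{s_j}\wedge\mu,\qquad m_\mu=m_{s_j}\vee\bar\mu.$$

For every literal $\lambda$ we define a family of terms, the *$\lambda$-family*. It has the shape of a configuration on the sets $E\cup\{*\}$ and $S\cup\mathsf{Lit}$, where $*$ is a new cell:
$$(p^\lambda_c,m^\lambda_c)=(p_c\wedge\lambda,\ m_c\vee\bar\lambda)\quad\text{for }c\in E\cup S\cup\mathsf{Lit},\qquad(p^\lambda_*,m^\lambda_*)=(\bar\lambda,\lambda),$$
$$(q^\lambda_i,n^\lambda_i)=(q_i\wedge\lambda,\ n_i\vee\bar\lambda),\qquad y^\lambda=y\vee\bar\lambda,\qquad x^\lambda=\textstyle\bigwedge_in_i^\lambda.$$

The set $\Gamma_\varphi$ consists of the following inequalities.

- **(R1)** For each $\lambda$-family: (C1), (C2), the instances of (C3) for the test sets, and (C4) for the cells in $E\cup S$.
- **(R2)** For all literals $\lambda,\mu$ and all $i$: $\ y^\lambda\wedge y^{\bar\lambda}\le y$, $\ n_i^\lambda\wedge\lambda\le n_i$ and $m^\lambda_\mu\wedge\lambda\le m_\mu$.
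- **(R3)** For each clause with literals $\mu_1,\mu_2,\mu_3$: $\ x\wedge m_{\mu_1}\wedge m_{\mu_2}\wedge m_{\mu_3}\le y$.

Here $\mathcal K$ and $w$ are as in Lemma 6. Since $w,k,l,r$ are fixed, Lemma 5 shows that $\Gamma_\varphi$ is computable in polynomial time. We prove that $\Gamma_\varphi$ entails $x\le y$ in $\mathcal K$ iff $\varphi$ is unsatisfiable.

**Suppose $\varphi$ is satisfiable.** Interpret the symbols by a $(k,l,r+n)$-configuration. Interpret the literals by $0$ and $1$ according to a satisfying assignment. For a literal $\mu$ with variable $v_j$, the pair $(p_\mu,m_\mu)$ is then $(p_{s_j},m_{s_j})$ if $\mu$ is true, and $(0,1)$ otherwise.

If $\lambda$ is true, the $\lambda$-family is the given configuration with some additional cells $(0,1)$. Such cells do not affect the conditions in (R1).

If $\lambda$ is false, the cell $*$ carries $(1,0)$, all other pairs are $(0,1)$, and $y^\lambda=1$. So (C1) and (C4) hold. Condition (C2) holds because $*$ belongs to every $I_i$. In (C3), the right side is $1$ if $*\in X$, and the left side is $0$ otherwise.

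The inequalities (R2) are clear, and (R3) follows from (C4) because every clause has a true literal. So $\Gamma_\varphi$ holds while $x\not\le y$.

**Suppose $\varphi$ is unsatisfiable.** Assume that some valuation in a member of $\mathcal K$ satisfies $\Gamma_\varphi$ and has $x\not\le y$. We construct a $(k+1,l,r)$-configuration, which contradicts the hypothesis. By Lemma 5, every $\lambda$-family satisfies (C3) in full.

For a consistent set $\sigma$ of literals, put
$$x_\sigma=x\wedge\bigwedge_{\mu\in\sigma}m_{\bar\mu}.$$
We have $x_\emptyset\not\le y$, so we can choose $\sigma$ maximal with $x_\sigma\not\le y$. A complete assignment falsifies some clause, so (R3) shows that $\sigma$ leaves a variable unassigned. By the first inequality of (R2), one of the two literals $\lambda$ on this variable satisfies
$$x_\sigma\not\le y^\lambda.\tag{6}$$
Since $\lambda\le m_{\bar\lambda}$, the maximality of $\sigma$ gives
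$$x_\sigma\wedge\lambda\le x_{\sigma\cup\{\lambda\}}\le y.\tag{7}$$

Let $Z=\{\mu\in\mathsf{Lit}\mid\bar\mu\notin\sigma\}$, and put
$$a=\bigvee_{\mu\in Z}p^\lambda_\mu,\qquad b=\bigwedge_{\mu\in\mathsf{Lit}\setminus Z}m^\lambda_\mu.$$
Modify the $\lambda$-family in three ways: delete the cells in $\mathsf{Lit}$, replace $q_i^\lambda$ by $q_i^\lambda\vee a$ for each $i\ge1$, and replace $n_0^\lambda$ by $n_0^\lambda\wedge b$. The remaining cells are $I'=E\cup\{*\}\cup S$. The roles of $x$ and $y$ are now played by $x'=x^\lambda\wedge b$ and $y^\lambda$. We check the five conditions.

*(C1).* By (C1) for the $\lambda$-family, $a$ lies below $b$, below every $n_i^\lambda$, and below every $m^\lambda_c$ with $c\in I'$. Likewise, $b$ lies above every $p^\lambda_c$ with $c\in I'$ and above every $q_i^\lambda$ with $i\ge1$. These are all the new inequalities needed. In particular, $q_0^\lambda\le b$ is not needed, because $q_0^\lambda$ is paired with $n_0^\lambda\wedge b$.

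*(C2) and (C3).* For $i=0$ they are inherited. Let $i\ge1$ and put $u=q_i^\lambda\vee p^\lambda(I'\cup\mathsf{Lit})$. For $Y\subseteq I'$, the exactness of $Y\cup Z$ in the $\lambda$-family reads
$$u\wedge b\wedge\bigwedge_{c\in I'\setminus Y}m^\lambda_c\ \le\ q_i^\lambda\vee a\vee p^\lambda(Y).\tag{8}$$
We have $x'\le u\wedge b$, so (8) with $Y=I'$ gives (C2). We also have $q_i^\lambda\vee a\vee p^\lambda(I')\le u\wedge b$, so (8) gives (C3).

*(C4).* For $c\in E\cup S$ it is inherited. For the cell $*$, (R2) and (7) give
$$x'\wedge m^\lambda_*=x'\wedge\lambda\le x_\sigma\wedge\lambda\le y\le y^\lambda.$$

*(C5).* This follows from $x_\sigma\le x'$ and (6). $\square$

**Theorem 2 (Weak distributivity).** *Every nontrivial class of bounded lattices satisfying a distribution arrow has a coNP-hard word problem.*

*Proof.* By Lemma 4, the class satisfies some $(H_w)$. Call $(k,l)$ *full* if $(k,l,r)$ is realized for all $r$. Suppose the word problem is not coNP-hard. By Lemma 7, if $(k,l)$ is full, then so is $(k+1,l)$. By Lemma 6(b), if $(k,l)$ is full for all $k$, then $(0,l+1)$ is full. Since $(0,0)$ is full by Lemma 6(a), all pairs are full. This contradicts Lemma 6(c). $\square$

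The class need not be axiomatizable or closed under any operation. The lower bound therefore survives the addition of any further sound rules.

## 5 Weakening the interaction between restrictions

We now assume that $\mathcal X$ contains only role rules. A clash rule derives nothing but arrows into $\bot$. Even so, it is hard to find a filler to which it applies.

**Theorem 3 (Clash rules).** *If $\mathcal X$ is a non-empty set of clash rules, then it is NP-hard to decide whether $C\to\bot$ is an arrow in $\mathcal{ALC}[\mathcal X]$, even with one role.*

*Proof.* By repeating a concept, every clash rule implies $K_{1,0}$. Let $\varphi$ be a CNF formula with variables $v_1,\dots,v_n$ and clauses $1,\dots,m$, where $n,m\ge1$. Use the literals, $B$ and $G_1,\dots,G_m$ as concept names. For a literal $\lambda$, let $M_\lambda$ be the disjunction of all literals other than $\bar\lambda$. The ontology consists of
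$$B\sqcap M_\lambda\sqsubseteq G_j\quad\text{for each literal }\lambda\text{ of clause }j,\qquad G_1\sqcap\dots\sqcap G_m\sqsubseteq\bot.$$
Put
$$C=\forall R.B\sqcap\bigsqcup_{i\le n}(\exists R.v_i\sqcap\exists R.\bar v_i).$$

Suppose $\varphi$ has a satisfying assignment $\sigma$, viewed as its set of true literals. Let $D$ be the disjunction of these literals. Then $D\to M_\lambda$ for all $\lambda\in\sigma$, so $D\sqcap B\to\bot$. By (5) and $K_{1,0}$, we get $C\to\exists R.D\sqcap\forall R.B\to\bot$.

Suppose $\varphi$ is unsatisfiable. We build an algebra satisfying all clash rules in which $C\ne0$. Let $W_0$ consist of the literals, a point $b_\sigma$ for every complete assignment $\sigma$, and points $e_1,\dots,e_n,e$. Put $W=W_0\times\mathbb N$, and identify $W_0$ with $W_0\times\{0\}$. Call $X\subseteq W$ *closed* if
$$\sigma\subseteq X\Longrightarrow b_\sigma\in X\quad\text{for all }\sigma,\qquad\{e_1,\dots,e_n\}\subseteq X\Longrightarrow e\in X.$$
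Write $X^+=\{(z,j+1)\mid(z,j)\in X\}$. Define two maps on closed sets.

- $f(X)$ is the closure of $X^+\cup\{e_i\mid v_i\in X\text{ or }\bar v_i\in X\}$.
- $g(X)$ is $X^+\cup\{e\}$ if $X$ contains every $b_\sigma$, and $X^+$ otherwise.

Both maps are monotone and preserve non-emptiness. For $h\ge1$ we have
$$f(X)\cap g(Y_1)\cap\dots\cap g(Y_h)\ne\emptyset\ \Longrightarrow\ X\cap Y_1\cap\dots\cap Y_h\ne\emptyset.\tag{9}$$
Indeed, a point on the left is either the shift of a point on the right, or it is $e$. In the second case $X$ includes some $\sigma$, and $b_\sigma$ is a point on the right.

Form an ortholattice from $0=\emptyset$, a new top $1=\neg\emptyset$, the non-empty closed sets $X$, called *positive*, and formal copies $\neg X$, called *negative*. Positive elements are ordered by inclusion, and negative elements in the reverse way. Two elements of opposite signs have meet $0$ and join $1$. Put
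$$\Diamond0=0,\qquad\Diamond1=1,\qquad\Diamond X=f(X),\qquad\Diamond\neg X=\neg g(X).$$
Then $\Diamond$ is monotone, and $\Box=\neg\Diamond\neg$ agrees with $g$ on positive elements. Both operators fix $0$ and $1$ and preserve signs.

To check the clash rules, let $d\wedge c_1\wedge\dots\wedge c_h=0$. If one of these elements is $0$, or two have opposite signs, the same is true of $\Diamond d,\Box c_1,\dots,\Box c_h$. Otherwise those different from $1$ are positive, since a finite meet of negative elements is negative. Discard the $c_j$ equal to $1$; at least one $c_j$ remains. If $d\ne1$, apply (9) with $X=d$. If $d=1$, apply it with $X=W$, noting that $f(W)$ includes every $g(Y)$. In all cases $\Diamond d\wedge\Box c_1\wedge\dots\wedge\Box c_h=0$.

Interpret a literal by the closure of its singleton, and $B$ by the set of all $b_\sigma$. Interpret $G_j$ by the set of $b_\sigma$ such that $\sigma$ satisfies clause $j$. Then $B\sqcap M_\lambda$ has value $\{b_\sigma\mid\lambda\in\sigma\}$. The $G_j$ have empty intersection because $\varphi$ is unsatisfiable. So the ontology holds, while the value of $C$ contains $e$. By Lemma 1, $C\not\to\bot$. $\square$

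**Theorem 4 (Other role rules).** *If $\mathcal X$ consists of role rules, not all of them clash rules, then subsumption in $\mathcal{ALC}[\mathcal X]$ is undecidable, already for a fixed ontology.*

*Proof.* Let $K_{n,m}\in\mathcal X$ with $m\ge1$. If $n\ge1$, this rule implies $K_{1,1}$, and we write $\mathsf Q$ for $\exists$. If $n=0$, it implies $K_{0,2}$, so that $\exists R$ preserves disjunctions and $\forall R$ preserves conjunctions. In this case we write $\mathsf Q$ for $\forall$. In both cases $\mathsf QR$ is monotone and
$$\mathsf QR.D\sqcap\forall R.C\to\mathsf QR.(D\sqcap C).\tag{10}$$

By the Novikov–Boone theorem [18], there is a finitely presented group $G$ with undecidable word problem. After adding letters for inverses, we may present $G$ as a monoid over a finite alphabet $\Lambda$ by finitely many relations $r=1$. Take a role $R_a$ for each $a\in\Lambda$. For $z=a_1\cdots a_k$, write $[z]C$ for $\mathsf QR_{a_1}.\cdots\mathsf QR_{a_k}.C$.

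Let $P$ consist of the pairs $(a,a)$ for $a\in\Lambda$, and the pairs $(r,\varepsilon)$ and $(\varepsilon,r)$ for each relation. The two words of each pair are equal in $G$. Take concept names $A,T_1,T_2,U$, and $U_\pi$ for each $\pi\in P$. Put
$$\psi_\pi(X)=\big(((X\sqcup U)\sqcap T_1)\sqcup U_\pi\big)\sqcap T_2.$$
For all $a\in\Lambda$, $i\in\{1,2\}$ and $\pi=(u,v)\in P$, the ontology contains
$$U\sqsubseteq[a]U,\qquad U_\pi\sqsubseteq[a]U_\pi,\qquad T_i\sqsubseteq\forall R_a.T_i,\tag{11}$$
$$\psi_\pi([u]A)\sqsubseteq A,\qquad A\sqsubseteq[v]\psi_\pi(A).\tag{12}$$
Call a word $z$ *good* if $A\to[z]A$. We show that $z$ is good iff $z=1$ in $G$.

"$\Longleftarrow$". By (10) and (11),
$$([a]X\sqcup U)\sqcap T_1\ \to\ [a](X\sqcup U)\sqcap\forall R_a.T_1\ \to\ [a]((X\sqcup U)\sqcap T_1).$$
The same holds with $U_\pi$ and $T_2$. Hence $\psi_\pi([z]X)\to[z]\psi_\pi(X)$ for all words $z$. If $\pi=(u,v)$ and $zu$ is good, then (12) gives
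$$A\to[v]\psi_\pi(A)\to[v]\psi_\pi([z][u]A)\to[vz]\psi_\pi([u]A)\to[vz]A.$$
So $vz$ is good. The pairs $(a,a)$ show that good words are closed under cyclic shifts. The other pairs then show that relators may be inserted and deleted at any position. Since $\varepsilon$ is good, so is every word equal to $1$.

"$\Longrightarrow$". Let $G$ act on $H=\ell^2(G)$ by left translation. Take the ortholattice of closed subspaces of $H^3$. Let $\Diamond_{R_a}$ be the image under the unitary map $(\xi,\eta,\zeta)\mapsto(a\xi,\eta,\zeta)$. This is an ortholattice automorphism, so it also interprets $\forall R_a$, and all role rules hold.

For $g\in G$, put $A_g=\{(g\xi,\xi,0)\mid\xi\in H\}$. Then $[z]A_g=A_{zg}$. Interpret $A$ by $A_1$, and put
$$T_1=H\oplus0\oplus H,\qquad T_2=H\oplus H\oplus0,$$
$$U=\{(0,\eta,-\eta)\mid\eta\in H\},\qquad U_{(u,v)}=\{(0,\eta,-u^{-1}\eta)\mid\eta\in H\}.$$
These four kinds of subspaces are invariant, so (11) holds.

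The join of $A_g$ and $U$ is the closed subspace defined by $g^{-1}\xi=\eta+\zeta$. Its meet with $T_1$ is $\{(g\xi,0,\xi)\mid\xi\in H\}$. The join of this subspace and $U_{(u,v)}$ is defined by $\zeta=g^{-1}\xi-u^{-1}\eta$. Taking the meet with $T_2$, we obtain
$$\psi_{(u,v)}(A_g)=A_{gu^{-1}}.$$
Since $u=v$ in $G$, the axioms (12) hold. If $z$ is good, Lemma 1 gives $A_1\subseteq A_z$, and hence $z=1$ in $G$. $\square$

We can now classify the whole family.

**Theorem 5 (Dichotomy).** *Let $\mathcal X$ be any set of optional rules. Subsumption in $\mathcal{ALC}[\mathcal X]$ with general TBoxes is*

1. *in P, if $\mathcal X=\emptyset$;*
2. *coNP-hard, if $\mathcal X$ contains a negation rule or a distribution arrow;*
3. *NP-hard, if $\mathcal X$ is a non-empty set of clash rules;*
4. *undecidable, in all remaining cases.*

*In particular, unless P = NP, it is decidable in polynomial time iff $\mathcal X=\emptyset$.*

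*Proof.* Items 1, 3 and 4 follow from Theorems 1, 3 and 4. For item 2, let $\mathcal K$ be the class of lattices underlying $\mathcal X$-algebras. It is nontrivial because the rules are set-theoretically sound. It satisfies a distribution arrow, by hypothesis or by Lemma 2. By Lemma 1, its word problem is subsumption restricted to inputs without roles and negation. Theorem 2 applies. $\square$

## 6 Conclusion and Future Work

Within the family studied here, the conjecture of [5] holds in a strong form. Distributivity and the interaction between restrictions each cause intractability without the other, and so does each of their weakenings in Definition 3. Removing rules can even destroy decidability: by Theorem 4, the core with the interaction arrow is undecidable, whereas $\mathcal{ALC}$ is in EXPTIME.

Our results do not cover every conceivable weakening. Theorem 2 applies to distribution arrows of any depth and, by Lemma 3, to all classically valid laws with at most three layers that fail in some lattice. We do not know whether every proper nontrivial variety of lattices has an intractable word problem. A counterexample would need deeper laws that imply no distribution arrow. Schemata containing negation also lie outside Theorem 2. The best known of them, orthomodularity, leads to undecidability [15]. Finally, we give only a lower bound for the clash rules, and leave their exact complexity open.
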